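# Irredundant chorded cycle inequalities and the facets that imply them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most $q$-chorded $k$-cycle inequalities do not induce facets of the clique partitioning polytope: by a theorem of Irmai, Naumann and Andres, a facet requires $k\equiv1 \pmod q$. Here, we ask which of these inequalities can be deleted without weakening the relaxation they define. We prove that one of them is implied by the box, triangle and remaining chorded cycle inequalities if and only if $\gcd(k,q)>1$ or $q$ has a proper divisor greater than $q\lceil k/q\rceil-k$. Thus, almost all irredundant pairs $(k,q)$ fail to give a facet. We also construct two classes of facets that replace them. Every chorded cycle inequality follows from the box and triangle inequalities and at most four explicit facets, and two suffice if $k\ge 3q$.

## 1 Introduction

In the *clique partitioning problem*, every pair of nodes has a real value, and one seeks a partition of the nodes that maximizes the total value of the pairs within blocks. Cutting plane algorithms for this problem [8] rely on valid inequalities for the convex hull of its feasible vectors, the *clique partitioning polytope* [10]. Among these are the $q$-chorded $k$-cycle inequalities of Müller and Schulz [13]. Irmai, Naumann and Andres [11] determine the pairs $(k,q)$ for which they induce facets. For each $q$, these pairs lie in a single residue class of $k$. The article [11] ends with the observation that the remaining faces lie in facets that are not known.

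An inequality that induces no facet is superfluous in a complete description of the polytope. It need not be superfluous in the relaxation defined by its own class. This raises a question that, to our knowledge, has not been considered: which chorded cycle inequalities are implied by the others?

In this article, we answer this question for all $k$ and $q$ (Theorem 3). On $n$ nodes, $\Theta(n^2)$ pairs $(k,q)$ are irredundant, while only $O(n\log n)$ give facets. We then introduce two classes of facets (Theorems 4 and 5) and derive every chorded cycle inequality from explicit facets (Theorem 6). This supplies, for all $k$ and $q$, facets of the kind left open in [11].

## 2 Related Work

The inequalities with $q=2$ are due to [10], and the general class is due to [13]. Facets are established for $q=2$ in [10], for $q=\frac{k-1}{2}$ in [1], and in general in [11], which is the work closest to ours. We use its facet theorem and its description of the tight partitions. For $k=3q+1$ with $q\ge5$ odd, it exhibits one additional equation satisfied on the face. We determine all such equations, starting from the exchange arguments used there.

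Other extensions of known facet classes are given in [14], including 2-chorded cycles with additional 3- and 4-chords, and more recently in [12]. Facets are composed and lifted in [2, 9, 14]. One of our classes is obtained by splitting a node, a technique that is standard for the cut polytope [7, Section 26.5] and is applied to the multicut dominant in [3]. We have not found either of our classes in the literature, although their smallest members may occur in computer enumerations.

Redundancy within a class of inequalities is studied for simple odd $\beta$-cycle inequalities in [5]. For clique partitioning, [15] studies a different notion, namely triangle inequalities that can be omitted for a given objective function.

## 3 Preliminaries

In this section, we fix notation and state the results we use.

Let $V$ be a set of $n$ nodes. A partition of $V$ *cuts* the pair $uv$ if $u$ and $v$ lie in distinct blocks. Its vector $x$ has $x_{uv}=0$ if $uv$ is cut and $x_{uv}=1$ otherwise. The convex hull $\mathrm{CP}_n$ of these vectors is full dimensional [10]. We write $y_{uv}=1-x_{uv}$. The box inequalities $0\le x_{uv}\le1$ and the triangle inequalities $y_{uw}\le y_{uv}+y_{vw}$ are called *elementary*.

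A system *implies* an inequality if all its real solutions satisfy it. A partition is *tight* for an inequality if its vector satisfies it at equality. A *copy* of an inequality is obtained by mapping its nodes injectively into $V$.

**Theorem 1 (Zero lifting [2, 4, 6]).** *For $k\le n$, every copy of a facet-inducing inequality of $\mathrm{CP}_k$ induces a facet of $\mathrm{CP}_n$.*

We identify $k$ of the nodes with $\mathbb Z_k$. The sets $[i,j]=\{i,i+1,\dots,j\}$ and $(i,j]=[i+1,j]$ are *arcs*. The *length* of a pair in $\mathbb Z_k$ is the cyclic distance of its nodes. Let
$$X_p=\sum_{i\in\mathbb Z_k}x_{i,i+p},\qquad Y_p=\sum_{i\in\mathbb Z_k}y_{i,i+p}.$$
The triangle inequalities imply $Y_p\le pY_1$ for $0<p<k$.

**Definition 1 ([13]).** For $2\le q\le k/2$, the *$q$-chorded $k$-cycle inequality* $C(k,q)$ is $X_1-X_q\le k-\lceil k/q\rceil$, or equivalently
$$S:=Y_1+X_q-\lceil k/q\rceil\ \ge\ 0 .$$
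Its *edges* are the pairs $\{i,i+1\}$, and its *chords* are the pairs $\{i,i+q\}$. The *path* of such a chord is $i,i+1,\dots,i+q$. Copies of these inequalities are called *chorded cycle inequalities*.

These inequalities are valid for $\mathrm{CP}_n$ [13]. The following lemma restates [11, Lemma 3].

**Lemma 1 ([11]).** *A partition is tight for $C(k,q)$ if and only if one of the following holds.*

- *(a) It cuts all chords and exactly $\lceil k/q\rceil$ edges.*
- *(b) Deleting the cut edges from the cycle leaves one component with $q+1$ nodes, and all other components have $q$ nodes.*

*In case (b), exactly one chord is uncut, and its path is the component with $q+1$ nodes.*

We call $(k,q)$ *exceptional* if $k=3q+1$ and $q\ge5$ is odd.

**Theorem 2 ([11]).** *$C(k,q)$ induces a facet if and only if $k\equiv1\pmod q$ and $(k,q)$ is not exceptional.*

Let $t=q\lceil k/q\rceil-k$. A partition of $\mathbb Z_k$ is *proper* if its blocks are $\lceil k/q\rceil$ arcs with at most $q$ nodes each. Their sizes are $q-d_1,q-d_2,\dots$, where the $d_j$ are arbitrary non-negative integers with sum $t$. Proper partitions are tight.

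## 4 Redundant chorded cycle inequalities

In this section, we characterize the chorded cycle inequalities that can be deleted. We call one *redundant* if it is implied by the elementary inequalities and the chorded cycle inequalities on $V$ that differ from it.

**Theorem 3.** *Let $2\le q\le k/2$ and $n\ge k$. Then $C(k,q)$ is redundant if and only if at least one of the following conditions holds:*

- *(i) $\gcd(k,q)>1$;*
- *(ii) $q$ has a divisor $p$ with $t<p<q$.*

*Proof.* **Sufficiency.** Let $g=\gcd(k,q)>1$. The elementary inequalities imply
$$Y_1+X_q\ \ge\sum_{i\in g\mathbb Z_k}(y_{i,i+g}+x_{i,i+q}). \tag{1}$$
If $g=q$, the right-hand side equals $k/q$. Otherwise, it is at least $\lceil k/q\rceil$ by the copy of $C(k/g,q/g)$ on $g\mathbb Z_k$.

Now let $\gcd(k,q)=1$ and $q=sp$ with $t<p<q$. Then $t\ge1$, so $p\ge2$. The copy of $C(k,p)$ on the cycle $0,s,2s,\dots$ reads
$$Y_s+X_q\ \ge\ \lceil k/p\rceil=\big\lceil s\lceil k/q\rceil-t/p\big\rceil=s\lceil k/q\rceil .$$
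Together with $Y_s\le sY_1$ and $X_q\le sX_q$, it implies $C(k,q)$.

**Necessity.** Suppose that (i) and (ii) fail and that $C(k,q)$ is redundant. Write $k=mq+r$ with $m\ge2$ and $r=q-t\in\{1,\dots,q-1\}$. By Farkas' lemma, $C(k,q)$ is dominated by a positive combination of elementary and other chorded cycle inequalities. Each inequality $b^\top x\le\beta$ in this combination is tight at every partition of $V$ whose restriction to $\mathbb Z_k$ is proper. We write $b(v,U)=\sum_{u\in U}b_{uv}$.

A node $z\notin\mathbb Z_k$ can stay alone, join another such node, or join any block of a proper partition. Hence $b_{zz'}=0$ for $z'\notin\mathbb Z_k$, and $b(z,U)=0$ for all arcs $U$ with $q$ or $q-1$ nodes. So $b$ is supported on $\mathbb Z_k$. By (1), a chorded cycle inequality with non-coprime parameters can be replaced by elementary inequalities and at most one with coprime parameters and fewer than $k$ nodes. We may thus assume that all chorded cycle inequalities in the combination have coprime parameters.

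Call a pair *short* if its length is less than $q$, and *long* if its length exceeds $q$. Define
$$\xi_e=\begin{cases}\text{the length of }e&\text{if $e$ is short,}\\ 0&\text{if $e$ has length }q,\\ kq&\text{if $e$ is long.}\end{cases}$$
The function $X_1-X_q$ has the value $k>0$ at $\xi$. We obtain a contradiction by showing that $b^\top\xi\le0$ for every inequality in the combination.

The *sides* of a node $v$ are the disjoint arcs $L(v)=[v-q+1,v-1]$ and $R(v)=[v+1,v+q-1]$. Some proper partition has the blocks $L(v)\cup\{v\}$ and $R(v)$, and it remains proper when $v$ moves to $R(v)$. Therefore
$$b(v,L(v))=b(v,R(v)). \tag{2}$$

**Elementary inequalities.** Every pair is cut by some proper partition, so $x_e\le1$ does not occur. For $-x_e\le0$, the claim is clear. Consider $x_{uv}+x_{vw}-x_{uw}\le1$. In the two partitions just used, $v$ must share a block with $u$ or $w$. So, up to symmetry, $u\in L(v)$ and $w\in R(v)$. Then (2) at $u$ forces $w\in R(u)$. Thus $\xi_{uw}=\xi_{uv}+\xi_{vw}$ and $b^\top\xi=0$.

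**Chorded cycle inequalities.** Let $J$ be a copy of $C(k',q')$ in the combination, with cycle $(v_i)_{i\in\mathbb Z_{k'}}$. From now on, edges, chords and paths are those of $J$. As $k'$ and $q'$ are coprime, $k'>2q'$, and the chords form a single cycle.

Let $uv$ be a short chord with $v\in R(u)$. Both $\{u\}\cup R(u)$ and $L(v)\cup\{v\}$ are blocks of proper partitions. Lemma 1(b), applied to $J$ and these partitions, shows that the path of $uv$ lies in their intersection $[u,v]$. It also shows that $u$ is joined to $R(u)$ only by this chord and the first edge of its path, and symmetrically for $v$ and $L(v)$.

Consequently, for a side $D$ of a node $v$, we have $b(v,D)=0$ if a chord joins $v$ to $D$ or if no edge does. Otherwise, $b(v,D)$ is the number of edges joining $v$ to $D$. With (2), we obtain two rules.

- **(A)** The two edges at a node do not lead to the same side. Hence a path of short edges moves in one direction, and the length of a short chord is the total length of its path.
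- **(B)** Suppose an edge leads from $v$ to one side, and either a chord or no edge leads from $v$ to the other side. Then this edge starts the path of a short chord at $v$.

**Case 1: all edges are short.** If one chord is short, then all chords are short by (B). By (A), $b^\top\xi$ is then $1-q'$ times the total length of the edges, which is negative. If some chord is long, then $b^\top\xi\le k'(q-1)-kq<0$.

It remains to exclude that all chords have length $q$. The pairs of length $q$ form a single $k$-cycle, so in this case $k'=k$, and $v_{i+q'}-v_i$ is constantly $q$ or constantly $-q$. Since $q'$ is invertible modulo $k$, also $v_{i+1}-v_i$ is constant. After reversing the cycle if necessary, it equals some $s\in\{1,\dots,q-1\}$ with $sq'\equiv\pm q\pmod k$. A proper partition with block sizes $q-1,r+1,q,\dots,q$ is tight for $J$ and cuts all chords. Counting its cut edges gives
$$ms+\min\{s,r+1\}=\lceil k/q'\rceil. \tag{3}$$
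If $sq'\ne q$, then $sq'\ge k-q>k/2$, so $\lceil k/q'\rceil\le2s$, contradicting (3). Hence $sq'=q$, and (3) becomes $\min\{s,r+1\}=\lceil r/q'\rceil$. The right-hand side is at most $r$, so it equals $s$. This gives $r>(s-1)q'=q-q'$, that is, $q'>t$. As (ii) fails, $q'=q$ and $s=1$. So $J$ is $C(k,q)$ itself, which is excluded.

**Case 2: some edge is not short.** Every proper partition cuts all such edges. Deleting them splits the cycle into paths. At least one of these has an edge, because a tight partition cuts fewer than $k'$ edges.

Label any such path $v_0,\dots,v_N$ with $N\geq 1$ and $v_{i+1}\in R(v_i)$. By (B), applied repeatedly, the chords $v_0v_{q'},\,v_{q'}v_{2q'},\dots$ are short until $v_N$ is reached. So $N=m'q'$ for an integer $m'$. Thus the number of nodes of every path is $1$ modulo $q'$. Now apply Lemma 1(b) to a proper partition that leaves $v_0v_{q'}$ uncut. Every other path is a union of components with $q'$ nodes, so there is no other path. Hence $k'=m'q'+1$ with $m'\ge2$, and $v_Nv_0$ is the only edge that is not short.

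Call the paths of the $m'$ short chords just found *segments*. No further chord is short. Indeed, a short chord $v_iv_{i+q'}$ has $0\le i\le N-q'$. If $i>0$, then $v_{i-q'}v_i$ is short by (B), so $i\geq q'$. By induction, $q'$ divides $i$.

By (A), the short edges and short chords cancel in $b^\top\xi$. The edge $v_Nv_0$ contributes at most $kq$. So it suffices to show that some chord is long. Suppose instead that all remaining chords have length $q$.

Each segment has length at most $r$. Otherwise, some arc with $r$ nodes lies strictly between its ends and contains one of its inner nodes. A proper partition with this block cuts $v_Nv_0$ and at least two edges of the segment. Each other segment has a cut edge or an uncut chord. So there are at least $m'+2$ cut edges and uncut chords, whereas tightness requires $m'+1$.

Let $s\ge1$ be the length of $v_0v_1$. For $0\le j\le m'-2$, the path of the chord $v_{1+jq'}v_{1+(j+1)q'}$ has total length at most $2r<k-q$, and hence exactly $q$. The path from $v_0$ to $v_{1+(m'-1)q'}$ therefore has total length $s+(m'-1)q$. This is less than $m'r$, so
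$$s+m't<q. \tag{4}$$
The next chord leads from $v_{1+(m'-1)q'}$ to $v_0$. It has length $q$ and differs from the previous chord, so it also advances by $q$. Thus $s+m'q=\tau k$ for an integer $\tau$ with $1\le\tau\le m'$. Since $k\equiv-t\pmod q$, the positive integer $s+\tau t$ is divisible by $q$. This contradicts (4). $\square$

**Remark 1.** A proper divisor of $q$ is at most $q/2$. So for each $q$, at least $\varphi(q)/2$ residue classes of $k$ are irredundant, where $\varphi$ is Euler's function. This gives $\Theta(n^2)$ irredundant pairs with $k\le n$, of which $O(n\log n)$ satisfy $k\equiv1\pmod q$. The smallest irredundant inequality that induces no facet is $C(8,3)$. The smallest redundant one with coprime parameters is $C(11,4)$.

## 5 Facets that imply chorded cycle inequalities

By Theorems 2 and 3, the chorded cycle facets do not imply all chorded cycle inequalities. In this section, we construct facets that close this gap.

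### 5.1 Alternating inequalities

Let $(k,q)$ be exceptional. Then $k$ is even, so $(-1)^i$ is defined for $i\in\mathbb Z_k$. Let $\mathcal K$ be the space of functions $\Psi\colon\mathbb Z_k\to\mathbb R$ with
$$\Psi(-d)=(-1)^d\Psi(d)\quad\text{for all }d,\qquad \Psi(0)=\dots=\Psi(q+1)=0 .$$
For $\Psi\in\mathcal K$, the function $M(i,j)=(-1)^i\Psi(j-i)$ is symmetric. Define
$$b^\Psi_{uv}=M(u,v)-M(u-1,v)-M(u,v-1)+M(u-1,v-1), \tag{5}$$
that is, $b^\Psi_{u,u+p}=(-1)^u\big(\Psi(p+1)-\Psi(p-1)\big)$. This vanishes on pairs of length at most $q$.

Let $W_\Psi(B)$ be the sum of $b^\Psi$ over the pairs in $B$. If $B$ is the union of disjoint arcs $(z_0,z_1]$ and $(z_2,z_3]$ with at most $q+1$ nodes each, then (5) telescopes to
$$W_\Psi(B)=M(z_0,z_2)+M(z_1,z_3)-M(z_1,z_2)-M(z_0,z_3). \tag{6}$$

**Lemma 2.** *Let $(k,q)$ be exceptional. An affine function vanishes on the face of $\mathrm{CP}_k$ induced by $C(k,q)$ if and only if it equals $(b^\Psi)^\top x-\mu S$ for some $\Psi\in\mathcal K$ and $\mu\in\mathbb R$. The face has dimension $\binom k2-1-2\lfloor\frac{q-1}4\rfloor$.*

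We prove Lemma 2 in Appendix A.1.

**Definition 2.** Let $(k,q)$ be exceptional, let $h$ be the largest even integer with $h\le k/2$, and let $A_p=\sum_{i\in\mathbb Z_k}(-1)^ix_{i,i+p}$. The two *alternating inequalities* are
$$4S\ \ge\ \pm\,(A_{q+1}+2A_{h-1}-A_h). \tag{7}$$

Rotation by one node exchanges them, and their sum is $8S\ge0$. Note that $h\ge q+3$. Define $\psi\in\mathcal K$ by the following values for $0\le d\le k/2$:
$$\psi(d)=\begin{cases}1&\text{if $d$ is odd and }q+2\le d\le h-1,\\ 2&\text{if }d=h,\\ 0&\text{otherwise.}\end{cases}$$
Then $(b^\psi)^\top x=A_{q+1}+2A_{h-1}-A_h$, where $A_h$ counts each pair twice if $h=k/2$.

For $B\subseteq\mathbb Z_k$, let $s(B)$ be the number of $i\in B$ with $i+1\notin B$, and let $N(B)$ be the number of chords in $B$. Put
$$\sigma(B)=s(B)+N(B)-\tfrac14W_\psi(B).$$

**Lemma 3.** *Every non-empty $B\subseteq\mathbb Z_k$ satisfies $\sigma(B)\ge\max\{1,N(B)\}$. If $|B|>q$, then $\sigma(B)\ge2$.*

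We prove Lemma 3 in Appendix A.2.

**Theorem 4.** *For every exceptional pair $(k,q)$, the alternating inequalities induce facets of $\mathrm{CP}_k$.*

*Proof.* It suffices to consider the sign $+$.

**Validity.** For a partition $\Pi$, inequality (7) states that $\sum_{B\in\Pi}\sigma(B)\ge4$. If a block $B$ has more than $2q$ nodes, then $\sigma(B)\ge N(B)\ge2|B|-k>4$, and the other terms are positive. Otherwise, Lemma 3 gives $\sigma(B)\ge\lceil|B|/q\rceil$ for every block, and these bounds sum to at least $\lceil k/q\rceil=4$.

**Dimension.** Let an affine function vanish on the face induced by (7). By Lemma 2, this face contains the face induced by $C(k,q)$. So, again by Lemma 2, subtracting a multiple of $4S-(b^\psi)^\top x$ leaves a function $(b^\Theta)^\top x$ with $\Theta\in\mathcal K$. We show that $\Theta=0$.

Let $q<g<h$, and let $d$ be even with $q<d<h$. Consider the partition whose blocks are
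$$(0,h-g]\cup(h,k-d],\qquad (q+1,h]\cup(h+q+1,k]$$
and the two remaining arcs. Each of the six arcs has between $1$ and $q$ nodes. Arcs in a common block are separated by more than $q$ nodes on both sides. Hence all chords are cut and $S=2$. By (6),
$$(b^\Theta)^\top x=3\Theta(h)+\Theta(h-g+d)-(-1)^g\Theta(g)-\Theta(d).$$
With $\psi$ in place of $\Theta$, this equals $8$ for $g=d$ and for $g=h-1$. These partitions are therefore tight for (7), and we obtain
$$4\Theta(h)-2\Theta(d)=0,\qquad 3\Theta(h)+\Theta(d+1)+\Theta(h-1)-\Theta(d)=0 .$$
The first equation with $d=q+1$ gives $\Theta(h)=0$, and then $\Theta(d)=0$ for all even $d\le h$. The second with $d=h-2$ gives $\Theta(h-1)=0$, and then $\Theta$ vanishes on all odd numbers below $h$. If $k/2$ is odd, then $\Theta(k/2)=0$ by the definition of $\mathcal K$. Thus $\Theta=0$. $\square$

### 5.2 Pendant inequalities

**Definition 3.** Let $k=mq+1$ with $m,q\ge2$, and let $*$ be an additional node. Let $\omega=2$ if $m=2$, and $\omega=1$ otherwise. The *pendant inequality* for $(k,q)$ is
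$$S+\omega G\ \ge\ 0,\qquad\text{where}\quad G=y_{-1,0}+y_{0,*}-y_{-1,*}+x_{*,q}-x_{0,q}. \tag{8}$$

**Theorem 5.** *For all $m,q\ge2$, including the exceptional case, the pendant inequality induces a facet of $\mathrm{CP}_{k+1}$.*

*Proof.* Call a partition of $\mathbb Z_k$ *linked* if $-1$, $0$ and $q$ share a block.

**Validity.** If $*$ shares a block with $0$, then $G=0$. If $0$ is separated from both $*$ and $-1$, then $G\ge1-x_{0,q}\ge0$. Otherwise, $G=x_{*,q}-x_{0,q}$. So $G\ge-1$, with equality only if the partition of $\mathbb Z_k$ is linked. It remains to show that linked partitions have $S\ge\omega$.

A tight partition that leaves the chord $\{0,q\}$ uncut must cut $\{-1,0\}$, by Lemma 1. So linked partitions have $S\ge1$. Now let $m=2$, where we need $Y_1+X_q\ge5$. Here $\{q,-1\}$ is a chord as well, so $X_q\ge2$. This settles $Y_1\ge3$. If $Y_1=2$, there are two blocks. They cut an even number of chords of the odd chord cycle, so $X_q\ge3$. Finally, $Y_1=1$ is impossible, and $Y_1=0$ gives $X_q=k\ge5$.

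**Coefficients at $*$.** Let an affine function $E$ vanish on the face induced by (8), and let $\gamma_v$ be its coefficient of $x_{*,v}$. Let $U$ be a block of a partition of $\mathbb Z_k$ with $S=0$. If $G=0$ both when $*$ is alone and when $*$ joins $U$, then $\sum_{v\in U}\gamma_v=0$. We apply this in two ways.

First, take a proper partition that leaves $\{-1,0\}$ uncut, and a block $U$ with $q\notin U$. The choice $U=\{-1,0\}$ gives $\gamma_{-1}=-\gamma_0$. The proper partition with the block $\{v\}$ cuts $\{-1,0\}$ only if $v\in\{0,q,\dots,mq\}$. So $\gamma_v=0$ for all other $v$.

Second, take the partition into $[0,q],(q,2q],\dots,((m-1)q,mq]$, and any block but the last. This gives $\gamma_q=-\gamma_0$ and $\gamma_{jq}=0$ for $2\le j\le m-1$.

As $mq=-1$ in $\mathbb Z_k$, the vector $\gamma$ is proportional to the coefficients of (8) at $*$. After subtracting a multiple of $S+\omega G$, we may assume $\gamma=0$. We show that then $E=0$.

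**Remaining coefficients.** The function $E$ vanishes on all partitions of $\mathbb Z_k$ with $S=0$, as $*$ can join the block of $0$. It also vanishes on all linked partitions with $S=\omega$, as $*$ can stay alone.

Suppose $(k,q)$ is not exceptional. Then $E=\mu S$ by Theorem 2. The linked partition into $[-1,q]$, $[q+1,2q-1]$ and $m-2$ arcs with $q$ nodes has $Y_1=m$ and $X_q=1+\omega$. So it has $S=\omega$, and $\mu=0$.

Suppose $(k,q)$ is exceptional. Then $E=(b^\Psi)^\top x-\mu S$ by Lemma 2. For $2\le\ell\le q$, consider the partition into $(-\ell,0]\cup(q-1,2q+1-\ell]$ and the two remaining arcs. It is linked, it cuts four edges, and $\{0,q\}$ is its only uncut chord. So $S=1$, and (6) gives
$$(-1)^\ell\big(\Psi(q+\ell-1)-\Psi(q+\ell)\big)=\mu .$$
Starting from $\Psi(q+1)=0$, we find $\Psi(q+\ell)=-\mu$ for even $\ell$ and $\Psi(q+\ell)=0$ for odd $\ell$. In particular, $\Psi(q+2)=\Psi(2q-1)=-\mu$. But $2q-1=-(q+2)$ in $\mathbb Z_k$, so $\Psi(2q-1)=-\Psi(q+2)$. Hence $\mu=0$ and $\Psi=0$. $\square$

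### 5.3 Deriving all chorded cycle inequalities

If $q$ divides $k$, then $C(k,q)$ follows from the elementary inequalities by (1). The next theorem covers all other cases.

**Theorem 6.** *Let $k=mq+r$ with $m\ge2$ and $0<r<q$, and let $p=\lceil q/r\rceil$. Let $F$ be the following facet-inducing inequality with parameters $(mp+1,p)$:*

- *the chorded cycle inequality, if $r\mid q$ and $(mp+1,p)$ is not exceptional;*
- *an alternating inequality, if $r\mid q$ and $(mp+1,p)$ is exceptional;*
- *the pendant inequality, if $r\nmid q$.*

*Together with the elementary inequalities, each of the following implies $C(k,q)$:*

- *(a) the rotations of a single copy of $F$ in $\mathbb Z_k$;*
- *(b) at most two copies of $F$ and, if $m=2$ and $r\nmid q$, two copies of the facet-inducing inequality $C(2p+1,p)$.*

*Proof.* All these copies induce facets by Theorems 1, 2, 4 and 5.

If $r\mid q$, then $\gcd(k,q)=r$. By (1), $C(k,q)$ follows from the copy of $C(mp+1,p)$ on $r\mathbb Z_k$. In the exceptional case, this copy follows from two alternating inequalities that differ by a rotation by $r$.

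Now let $r\nmid q$. Put $\eta=pr-q$ and $\rho=r-\eta$. Both lie in $\{1,\dots,r-1\}$. Define $\pi\colon\mathbb Z_{mp+1}\cup\{*\}\to\mathbb Z_k$ by $\pi(0)=0$, $\pi(*)=\eta$ and
$$\pi(i+1)-\pi(i)=\begin{cases}\rho&\text{if }i\in\{p,2p,\dots,mp\},\\ r&\text{otherwise.}\end{cases}$$
Since $(p-1)r+\rho=q$, the steps sum to $k$. So $\pi$ is injective and places $0,*,1,\dots,mp$ in this cyclic order. Moreover, $\pi(i+p)-\pi(i)=q$ for $i\ne0$, while $\pi(p)-\pi(*)=q$ and $\pi(p)-\pi(0)=pr$.

**Part (a).** The sum of the $k$ rotations of the copy of $F$ under $\pi$ is
$$\big(m(p-1)+1-\omega\big)Y_r+(m+\omega)Y_\rho+\omega Y_\eta+(mp+\omega)X_q-(\omega-1)X_{pr}\ \ge\ k(m+1).$$
The first three coefficients are non-negative. By $Y_\ell\le\ell Y_1$, the first three terms sum to at most $kY_1$. Further, $mp+\omega\le k$, because $p\le q$ and $\omega\le2\le r$. With $x\ge0$, we obtain $Y_1+X_q\ge m+1$.

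**Part (b).** We work on the nodes of $F$, where $S$ and $G$ refer to the parameters $(mp+1,p)$. Put
$$T=y_{-1,0}+y_{0,*}-y_{-1,*},\qquad T'=y_{0,*}+y_{*,1}-y_{0,1},\qquad H=S+T'+x_{*,p}-x_{0,p}.$$
Thus $H+m+1$ is the sum of $y$ along the cycle $0,*,1,\dots,mp$, plus the sum of $x$ over $\{*,p\}$ and the pairs $\{i,i+p\}$ with $i\ne0$. Under $\pi$, this cycle winds once around $\mathbb Z_k$, and these pairs become distinct chords of $C(k,q)$. So the copy of $H\ge0$ under $\pi$ and the elementary inequalities imply $C(k,q)$.

Consider the reflection that exchanges $0$ with $*$, and $i$ with $-i$ for $i\ne0$. It fixes $H$ and exchanges $T$ with $T'$. Since $S+G=H+T-T'$, the inequality $H\ge0$ is the average of $S+G\ge0$ and its reflection. For $m\ge3$, the inequality $S+G\ge0$ is $F$. For $m=2$, it is the average of $F$ and $C(2p+1,p)$. $\square$

**Remark 2.** Every facet used in this proof has a positive multiplier, so it contains the face induced by $C(k,q)$. The number two in (b) cannot be lowered in general. For an exceptional pair, every equation of the face is invariant under rotation by two nodes, by Lemma 2. So no elementary inequality is tight on the whole face, and at least two other facets are needed to imply $C(k,q)$.

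## 6 Conclusion

Whether a chorded cycle inequality is needed in the relaxation defined by its class is decided by $\gcd(k,q)$ and the divisors of $q$. This condition differs substantially from the facet condition, so restricting a cutting plane method to the chorded cycle facets weakens the relaxation. The alternating and pendant facets recover all that is lost. We have not determined all facets that contain a given chorded cycle face, nor whether two non-elementary facets always suffice when $k<3q$.

## A Appendix

### A.1 Proof of Lemma 2

We first describe the blocks of tight partitions. In case (b) of Lemma 1, the three components are pairwise adjacent, so they are the blocks. In case (a), there are four components with at most $q$ nodes each. Two opposite components can share a block if and only if the other two have exactly $q$ nodes, since otherwise a chord is uncut. So all blocks are arcs with at most $q+1$ nodes, except for at most one *split block*
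$$(z_0,z_1]\cup(z_1+q,z_0-q],\qquad 1\le z_1-z_0\le q .$$
Every such set occurs. By (6), its weight $W_\Psi$ is
$$M(z_0,z_1+q)+M(z_0-q,z_1). \tag{9}$$
This is zero because $q$ is odd. Hence $(b^\Psi)^\top x-\mu S$ vanishes on the face.

Conversely, let $b^\top x-\beta$ vanish on the face. For $v\in\mathbb Z_k$ and $1\le\ell\le q-1$, some proper partition has the blocks $[v-q+1,v]$ and $[v+1,v+\ell]$. It remains proper when $v$ moves to the second block, so
$$\sum_{p=1}^{q-1}b_{v-p,v}=\sum_{p=1}^{\ell}b_{v,v+p}.$$
Thus $b$ vanishes on pairs of length $2,\dots,q-1$ and is constant on edges. Detaching $v$ from the block $[v,v+q]$ of a tight partition gives $b_{v,v+q}=-b_{v,v+1}$. After subtracting a multiple of $S$, we may assume that $b$ vanishes on all pairs of length at most $q$. Then $\beta=0$.

Let $W(B)$ be the sum of $b$ over the pairs in $B$. It vanishes on all split blocks. The split block $\{v\}\cup[v+q+1,v+2q]$ shows that the coefficients at each node $v$ sum to zero. Hence $W(B)=W(\mathbb Z_k\setminus B)$ for all $B$.

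Define $M(i,j)=-W((i,j])$ for $i\neq j$, and $M(i,i)=0$. This function is symmetric and vanishes on pairs of length at most $q+1$. By inclusion–exclusion, $b$ is given by the right-hand side of (5). So (9) is the weight of a split block and must vanish. This means $M(i-q,j-q)=-M(i,j)$ for $q<j-i\le2q$. For all other $i,j$, both sides are zero. Since $-3q=1$ in $\mathbb Z_k$, three applications give $M(i+1,j+1)=-M(i,j)$. Therefore $M(i,j)=(-1)^i\Psi(j-i)$ with $\Psi(d)=M(0,d)$. The symmetry of $M$ gives $\Psi\in\mathcal K$, and $b=b^\Psi$.

If $b^\Psi=0$, then $\Psi$ has period two and is zero. Moreover, $S$ has non-zero coefficients on the edges, while $b^\Psi$ does not. So the face has codimension $1+\dim\mathcal K$. The $\frac{q-1}2$ values $\Psi(q+2),\dots,\Psi(k/2)$ are free, except that $\Psi(k/2)=0$ if $k/2$ is odd, that is, if $q\equiv3\pmod4$. Hence $\dim\mathcal K=2\lfloor\frac{q-1}4\rfloor$. $\square$

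### A.2 Proof of Lemma 3

Write $s,N,W,\sigma$ for $s(B),N(B),W_\psi(B),\sigma(B)$. Let $f$ be the indicator function of $B$, and put
$$\delta_i=f(i+1)-f(i),\qquad w_i=3f(i-h+1)-f(i+h)-f(i+q+2)-f(i+2q).$$
Evaluate $A_p$ at $x_{uv}=f(u)f(v)$. Then $\sum_i(-1)^i\delta_if(i+c)=-A_{c-1}-A_c$ for each of the four shifts $c$ in $w_i$. Using $A_{-p}=(-1)^pA_p$ and $2q=-(q+1)$ in $\mathbb Z_k$, we obtain
$$\sum_{i\in\mathbb Z_k}(-1)^i\delta_iw_i=2A_{q+1}+4A_{h-1}-2A_h=2W. \tag{10}$$
Exactly $2s$ of the $\delta_i$ are non-zero, and $|w_i|\le3$. Hence $W\le3s$ and $\sigma\ge N$. This proves the lemma for $N\ge2$.

**The bound $\sigma\ge N+1$ for $N\le1$.** In this case, $B$ consists of $s\ge1$ maximal arcs with at most $q+1$ nodes each. We must show $W\le4(s-1)$. For $s=1$, we have $W=0$. For $s\ge4$, the claim follows from $W\le3s$.

Let $s=2$. Put $e_i=1$ for even $i$ and $e_i=0$ for odd $i$. The values of $\psi$ lie in $\{0,2\}$ at even arguments and in $\{-1,0,1\}$ at odd arguments. So $M(i,j)=(-1)^i\psi(j-i)$ satisfies
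$$M(i,j)\le e_i+e_j,\qquad -M(i,j)\le(1-e_i)+(1-e_j).$$
In (6), each $z_j$ occurs in one term of each sign. Hence $W\le4$.

Let $s=3$. Then $W$ is the sum of the weights of the three pairs of arcs, and each of these is at most $4$. It suffices to find one of weight zero. As $N\le1$, we can name the arcs $U_1,U_2,U_3$ so that no chord joins $U_1$ to $U_2\cup U_3$. For $j\in\{2,3\}$, the lengths of the pairs between $U_1$ and $U_j$ form an interval of integers that avoids $q$. If this interval lies below $q$ for some $j$, then $U_1\cup U_j$ has weight zero. Otherwise, $U_2\cup U_3\subseteq[v+q+1,v+2q]$ for $v\in U_1$. This arc has $q$ nodes, so $U_2\cup U_3$ has weight zero.

**The bound $\sigma\ge2$ for $N=0$ and $|B|>q$.** Traverse the chord cycle in the order $0,-q,-2q,\dots$, so that three steps lead from $v$ to $v+1$. If $v$ and $v'=v-gq$ are consecutive elements of $B$ in this order, call the number $g$ of steps between them a *gap*. All gaps are at least $2$, and
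$$\sum_{\text{gaps }g}(3-g)=3|B|-k\in\{2,5,8,\dots\}. \tag{11}$$
If $g=3$, then $\delta_v=\delta_{v'-1}=0$. Otherwise, $\delta_v=-1$ and $\delta_{v'-1}=1$. So the gaps other than $3$ divide the $2s$ indices with $\delta_i\ne0$ into $s$ pairs $\{v,v'-1\}$. Each pair contributes at most $6$ to (10).

For $g\in\{2,4\}$, we have $v'-1=v\pm q$, so the pair has the form $\{i,i+q\}$. As $q$ is odd, it contributes $\pm(w_i+w_{i+q})$. This is at most $3$, because $f(u)+f(u+q)\in\{0,1\}$ for all $u$.

Let $\nu\le s$ be the number of gaps equal to $2$ or $4$. Then $2W\le6s-3\nu$, and
$$\sigma\ \ge\ \tfrac14s+\tfrac38\nu\ \ge\ \tfrac58\nu .$$
This settles $\nu\ge4$. If $\nu\le3$, the sum in (11) is at most $3$ and hence equals $2$. Three gaps of size $2$ would force a gap of size $4$, and thus $\nu=4$. So two gaps equal $2$, and all others equal $3$. Then $B$ is a split block as defined in Appendix A.1, so $s=2$, $W=0$ and $\sigma=2$. $\square$
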